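\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\Pone}{\mathsf{P}_1}
\newcommand{\Ptwo}{\mathsf{P}_2}
\newcommand{\Dphi}{\mathrm{D}_\phi}
\newcommand{\ER}{\mathcal{E}_R}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Fewer Variables than Arcs: Exact subquadratic formulations of (Unbalanced) Optimal Transport on arbitrary point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a discrete Optimal Transport problem, balanced or unbalanced, can be compressed before its masses are known.
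Between two clouds of $n$ points the usual formulation has $n^2$ variables, and truncating the cost removes only the expensive ones.
First, we show that in every fixed dimension $d$ a polynomial saving is always possible, with no loss of accuracy.
For any continuous semialgebraic cost defined over $\mathbb{Q}$, such as the Euclidean distance or its square, and for arbitrary points whose coordinates have polylogarithmically many bits, we construct an exact linear formulation with $n^{2-1/(3d+1)+o(1)}$ variables and constraints.
It depends neither on the masses nor on the marginal penalties, and an optimal plan can be read off from any of its optimal solutions.
For polynomial costs the same bound holds for the number of nonzero coefficients, and this extends, to high relative accuracy, to all powers of the distance and to the Hellinger--Kantorovich cost.
We then lower the exponent to $3/2$ for the squared Euclidean cost in the plane.
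Lastly, we prove that near-linear size is impossible in general: a quartic cost in the plane, and the squared Euclidean cost in dimension four, require $n^{10/9-o(1)}$ inequalities.
\end{abstract}

\section{Introduction}

Optimal Transport (OT) compares two distributions of mass through the cheapest way of moving one onto the other.
Given finite sets $X,Y$, a cost $c$, and masses $r\in\R^X_+$ and $s\in\R_+^Y$, its value is
\begin{equation}\label{eq:ot}
\OT_c(r,s):=\min\big\{\pair{c}{\pi}:\ \pi\in\R_+^{X\times Y},\ \Pone\pi=r,\ \Ptwo\pi=s\big\},
\end{equation}
where $\Pone\pi$ and $\Ptwo\pi$ are the row and column sums of $\pi$.
In Unbalanced Optimal Transport (UOT) \cite{LMS} the marginals are themselves unknowns, tied to two given measures $\mu$ and $\nu$ by a Csisz\'ar divergence:
\begin{equation}\label{eq:uot}
v_c:=\min_{r,s\ge0}\ \OT_c(r,s)+\Dphi(r\mid\mu)+\Dphi(s\mid\nu).
\end{equation}
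If $|X|=|Y|=n$, both problems have one variable for each of the $n^2$ arcs, although some optimal plan uses fewer than $2n$ arcs.
Which arcs it uses depends on the marginals.
It is therefore natural to look for a small description of the whole function $(r,s)\mapsto\OT_c(r,s)$, which can be placed in \eqref{eq:uot} once and for all.

Auricchio, Rinaldi, Salzo, and Spisso \cite{ARSS} obtain such a description for the truncated cost $c^{(R)}=\min\{c,R\}$.
They keep one variable for each arc in $\ER=\{c<R\}$ and replace all other arcs by $2n$ variables.
They also bound the truncation error, and show that it vanishes for suitable $R$ and $\phi$.
However, when the domain and $R$ are fixed and the sample grows, $|\ER|$ is still of order $n^2$.
This leaves the question of whether the short arcs can be compressed as well.
None of them can be discarded, since each carries the optimal plan for some marginals, and in general their costs are all different.
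We show that they can nevertheless be made to share variables.

\subsection{Related Works}

Exact compressed formulations are known for special geometries.
On a regular grid with $n$ nodes, the $\ell_1$ cost needs only the grid edges \cite{LO}, and separable costs need $dn^{1+1/d}$ arcs \cite{ABGV}; see \cite{JP} for a recent use of the latter network.
For the Euclidean cost, the exact network of \cite{BGV} has a quadratic number of arcs even on a planar grid.
The merging of truncated arcs used in \cite{ARSS} goes back to \cite{PW}.
On arbitrary clouds, well-separated pairs \cite{CK} give approximate formulations whose size grows as a power of the inverse accuracy, and biclique covers compress geometric costs that take only the values $0$ and $+\infty$ \cite{CCCK}.
Sparse solvers \cite{Schmitzer,Keck,ACR} pursue a different goal, as they search for the useful arcs after the masses are given.
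For arbitrary planar clouds with the Euclidean or squared Euclidean cost, we know of no earlier exact formulation with $O(n^{2-\epsilon})$ variables for any $\epsilon>0$.

In polyhedral terms, our question concerns the extension complexity \cite{Yannakakis} of the set of dual potentials.
For the closely related stable set polytopes of bipartite graphs, Aprile et al.\ \cite{AFFHM} prove an upper bound $O(n^2/\log n)$ and a lower bound $\Omega(n\log n)$.
The closest precedent for our construction is the work of Kwan, Sauermann, and Zhao \cite{KSZ} on low-dimensional polytopes.
There, distant patches of a polytope share variables, and their large mutual slack absorbs the interference.
We combine this idea with polynomial partitioning \cite{GK,Guth}, applied to products of cells as in \cite{TY}, and with superimposed codes \cite{KS}.
Our planar construction relies on Goemans' formulation of the permutahedron \cite{Goemans}, and our lower bound adapts the classical argument for cover-free families (see \cite{Furedi}).

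\subsection{Our Contribution}

Let $X,Y\subset\Z^d$ have at most $n$ points each, with coordinates of $L$ bits, and set
\[
\alpha:=2-\frac1{3d+1}.
\]
Our main result is Theorem~\ref{thm:main}.
For every continuous semialgebraic cost defined over $\mathbb Q$ and every $\eta>0$, it gives an exact linear formulation of $\OT_c$ with $L^{O(1)}n^{\alpha+\eta}$ variables and constraints.
For polynomial costs the bound also counts the nonzero coefficients.
No assumption is made on the position of the points, and the cost need not be convex, smooth, or twisted.

The construction has two steps.
First, we divide $X\times Y$ into a fixed hierarchy of blocks such that, whatever the dual potentials, few children of each block contain a nearly tight arc (Theorem~\ref{thm:sparse}).
We then collect the smallest blocks into overlapping groups and give each group a single small transportation plan.
A block that matters has most of its groups to itself, while any mass placed on the other blocks costs more than it can gain by interfering (Theorem~\ref{thm:exact}).

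We next turn to the radial costs used in UOT.
We cover all powers of the distance and the Hellinger--Kantorovich cost, with sparse formulations whose size is polylogarithmic in the accuracy (Theorem~\ref{thm:radial}).
For $X=Y$ we reduce the $|\ER|+2n$ variables of \cite{ARSS} to $L^{O(1)}n(|\ER|/n)^{\alpha+\eta-1}$ (Corollary~\ref{cor:trunc}).
For the squared Euclidean cost in the plane, a different argument gives size $O(n^{3/2}L^2\log n)$ (Theorem~\ref{thm:plane}).
Finally, Theorem~\ref{thm:lower} shows that the exponent in the main result cannot be lowered below $10/9$, already for $d=2$.

Thus, for every $d\ge2$, the worst-case exponent over this class of costs lies strictly between $1$ and $2$.
We do not determine its value.
Our results concern the size of formulations: we make no claim about the running time of solvers, and the constants are not optimized.

\section{Notation and problem formulation}

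\subsection{Basic notation}

We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean norm.
Throughout, $n,L\ge2$ are integers and $|X|,|Y|\le n$.
An \emph{$L$-bit cloud} is a subset of $\Z^d\cap[-2^L,2^L]^d$.
Implicit constants may depend on $d$, on $\eta$, and on the cost when it is fixed.

An \emph{arc} is a pair $e=(x,y)\in X\times Y$, and a \emph{block} is a nonempty product $B=X_B\times Y_B\subseteq X\times Y$.
For a finite cost and arcs $e=(x,y)$, $e'=(x',y')$, we set
\[
\Delta(e,e'):=c(x,y)+c(x',y')-c(x,y')-c(x',y),\qquad \omega_B:=\max_{e,e'\in B}|\Delta(e,e')|.
\]
The function $\Delta$ is symmetric, and it does not change if a \emph{separable} term $a(x)+b(y)$ is added to $c$.
Potentials $f\in\R^X$ and $g\in\R^Y$ are \emph{admissible} if the slack
\[
S(x,y):=c(x,y)-f(x)-g(y)
\]
is nonnegative on $X\times Y$. In that case
\begin{equation}\label{eq:monotone}
\Delta(e,e')=S(e)+S(e')-S(x,y')-S(x',y)\le S(e)+S(e').
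\end{equation}
If $\|r\|_1=\|s\|_1$, linear programming duality provides admissible potentials with $\OT_c(r,s)=\pair fr+\pair gs$.
Arcs of infinite cost are forbidden, and $\OT_c(r,s)=+\infty$ when no plan exists.

\subsection{Formulations and standing assumptions}

A \emph{formulation} of $c$ consists of a finite homogeneous system of linear equations and inequalities in variables $(r,s,w)$, including $r,s\ge0$, and of a linear objective $J$, such that
\[
\OT_c(r,s)=\min\{J(r,s,w):\ (r,s,w)\text{ is feasible}\}\qquad\text{for all }r\in\R^X_+,\ s\in\R_+^Y.
\]
Its \emph{order} is the number of variables and constraints.
Its \emph{size} is its order plus its number of nonzero coefficients.
For example, the compression in \cite[Section~4.1]{ARSS} is a formulation of $c^{(R)}$ of size $O(|\ER|+n)$.
By \eqref{eq:uot}, one formulation solves every UOT problem on $X\times Y$:
\begin{equation}\label{eq:plug}
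v_c=\min\{J(r,s,w)+\Dphi(r\mid\mu)+\Dphi(s\mid\nu):\ (r,s,w)\text{ is feasible}\}\quad\text{for all }\mu,\nu,\phi.
\end{equation}
The same substitution applies to fixed-support barycenters and to constraints of the form $\OT_c(r,s)\le\rho$.

\begin{lemma}[Union]\label{lem:union}
Let $c=\min_ic_i$, where $c_i$ is a cost on a block $B_i$, extended by $+\infty$ outside it.
Formulations of the $c_i$ with total order (respectively, size) $\Sigma$ yield a formulation of $c$ with order (respectively, size) $O(\Sigma+n)$.
\end{lemma}

\begin{proof}
Impose $r=\sum_ir^i$ and $s=\sum_is^i$, and add the objectives.
A plan for $c$ splits into plans for the $c_i$ of the same total cost, by assigning each arc to an index attaining the minimum.
Conversely, plans for the $c_i$ add up to a plan for $c$ of no greater cost.
\end{proof}

Sections~\ref{sec:sparse} and~\ref{sec:lp} use the following assumption.

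\begin{assumption}\label{ass}
The sets $X,Y$ lie in $\R^d$, the cost is continuous on $\R^{2d}$, and:
\begin{enumerate}[label=(\alph*)]
\item the ratio of any two nonzero values of $|\Delta|$ on pairs of arcs is at most $2^L$;
\item for each arc $e'$ and each $\theta\in\R$, the boundary of $\{e\in\R^{2d}:\Delta(e,e')>\theta\}$ lies in the zero set of a nonzero polynomial of degree at most $L$.
\end{enumerate}
\end{assumption}

A function is \emph{semialgebraic over $\mathbb Q$} if its graph is a finite Boolean combination of sign conditions on polynomials with integer coefficients.
Examples are $\|x-y\|^p$ for rational $p>0$, and its truncations at rational levels.

\begin{proposition}\label{prop:tame}
Assumption~\ref{ass} holds, with $O(L)$ in place of $L$, in the following two cases:
\begin{enumerate}[label=(\roman*)]
\item $c$ is a fixed continuous function on $\R^{2d}$, semialgebraic over $\mathbb Q$, and $X,Y$ are $L$-bit clouds;
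\item $c$ is a polynomial of degree at most $L$ whose values on $X\times Y$ are integers in $[-2^L,2^L]$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (ii), the nonzero values of $|\Delta|$ lie in $[1,2^{L+2}]$.
The boundary in (b) is empty if $\Delta(\cdot,e')$ is constant, and otherwise lies in the zero set of $\Delta(\cdot,e')-\theta$.

In case (i), by quantifier elimination, the graph of $\Delta$ is described by sign conditions on finitely many fixed integer polynomials $F_i(e,e',\theta)$.
For fixed arcs $e,e'$ these conditions define a single point $\theta$, which must be a root of some $F_i(e,e',\cdot)\not\equiv0$.
This polynomial has integer coefficients of absolute value $2^{O(L)}$.
By Cauchy's bound its nonzero roots have modulus between $2^{-O(L)}$ and $2^{O(L)}$, which gives (a).
The set $\{(e,e',\theta):\Delta(e,e')>\theta\}$ is also described by finitely many fixed polynomials.
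To obtain (b), fix $(e',\theta)$ and multiply those that do not vanish identically in $e$.
\end{proof}

\section{The Sparsity of Nearly Tight Blocks}\label{sec:sparse}

Fix $\Lambda\ge1$.
Given admissible potentials, we call a block $B$ \emph{critical} if
\begin{equation}\label{eq:critical}
\min_{e\in B}S(e)<\Lambda\,\omega_B.
\end{equation}
Any block containing a critical block is critical.
In this section we split a block so that few of its pieces are critical, for all potentials simultaneously.

\subsection{Splitting a Block}

A \emph{$k$-splitting} of $B$ consists of partitions of $X_B$ and $Y_B$ into $O(k)$ nonempty parts, of cardinality at most $\lceil|X_B|/k\rceil$ and $\lceil|Y_B|/k\rceil$, respectively.
The products of these parts are the \emph{children} of $B$.
A set $U\subseteq\R^{2d}$ \emph{cuts} a block if it contains some but not all of its arcs.
We use two known facts.
\begin{enumerate}[label=(F\arabic*)]
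\item For every finite absolutely continuous measure on $\R^d$ and every $k\ge1$, there is a nonzero polynomial $P$ of degree $O(k^{1/d})$ such that each connected component of $\{P\ne0\}$ has at most a fraction $1/k$ of the mass \cite{GK,Guth}. There are $O(k)$ such components \cite{Warren}.
\item If $F$ and $P$ are nonzero polynomials on $\R^{2d}$ of degrees at most $L$ and $E$, then $\{F=0,\,P\neq0\}$ has $O(L(E+L)^{2d-1})$ connected components \cite{BB}.
\end{enumerate}

\begin{lemma}\label{lem:split}
Let $\mathcal U$ be a finite family of subsets of $\R^{2d}$.
Suppose that the boundary of each of them misses $B$ and lies in the zero set of a nonzero polynomial of degree at most $L$.
Then $B$ has a $k$-splitting in which each $U\in\mathcal U$ cuts $O(L^{2d}k^{2-1/d})$ children.
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ such that moving the two endpoints of an arc of $B$ by at most $\epsilon$ does not change its membership in any $U\in\mathcal U$.
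Spread a unit mass uniformly over the $\epsilon$-ball around each point of $X_B$, and let $P$ be given by (F1).
This assigns the points fractionally to the components of $\{P\ne0\}$, with load at most $|X_B|/k$.
By the integrality of bipartite flows, each point can be assigned to a single component meeting its ball, with load at most $\lceil|X_B|/k\rceil$.
This defines the partition of $X_B$.
We treat $Y_B$ in the same way, with a polynomial $Q$.

Distinct children correspond to distinct components of $\{P(x)Q(y)\neq0\}$.
If $U$ cuts a child, the corresponding component meets both $U$ and its complement, and so it meets the boundary of $U$.
We conclude by (F2) with $E=O(k^{1/d})$.
\end{proof}

\subsection{Counting the Critical Children}

From now on we set $\delta:=1/(3d)$.

\begin{theorem}\label{thm:sparse}
Under Assumption~\ref{ass}, there is a number $D=O(\Lambda L^dk^{2-\delta})$ with the following property.
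Every block has a $k$-splitting in which, for all admissible potentials, at most $D$ children are critical.
\end{theorem}

\begin{proof}
We call a block $B$ \emph{steady} for an arc $e'$ if
\[
\max_{B}\Delta(\cdot,e')-\min_B\Delta(\cdot,e')\le\frac1{4\Lambda}\min_B|\Delta(\cdot,e')|.
\]
In that case $\Delta(\cdot,e')$ has constant sign on $B$.
Moreover, $\Delta(\cdot,e')$ differs from $c$ by a separable term, so $\omega_B$ is at most twice the left-hand side. Hence
\begin{equation}\label{eq:steady}
\Lambda\omega_B\le\tfrac12|\Delta(e,e')|\qquad(e\in B).
\end{equation}

Fix $e'$.
By Assumption~\ref{ass}(a), there are $O(\Lambda L)$ thresholds $\theta$, none of them a value of $\Delta(\cdot,e')$ on $X\times Y$, that divide these values into classes of the following kind: a class is either $\{0\}$, or consists of numbers of one sign whose ratios are at most $1+1/(4\Lambda)$.
A block that is not steady for $e'$ is cut by one of the sets $\{\Delta(\cdot,e')>\theta\}$.
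By continuity, the boundaries of these sets contain no arc.
We apply Lemma~\ref{lem:split} to all these sets, for all arcs $e'$.
In the resulting splitting, for each arc $e'$, the number of children that are not steady is at most
\[
\Xi=O(\Lambda L^{2d+1}k^{2-1/d}).
\]

Write the children as $B_{ij}=X_i\times Y_j$, and choose points $\bar x_i\in X_i$ and $\bar y_j\in Y_j$.
Now fix admissible potentials, and let $\mathcal C$ be the set of critical children.
In each $B=B_{ij}\in\mathcal C$ we mark two arcs: the arc $\bar e_B=(\bar x_i,\bar y_j)$, and an arc $e_B$ with $S(e_B)<\Lambda\omega_B$.
An ordered pair $(B,B')\in\mathcal C^2$ is \emph{good} if each of its blocks is steady for both marked arcs of the other.
At most $4\Xi|\mathcal C|$ pairs are not good.

For a good pair, \eqref{eq:monotone} and \eqref{eq:steady} give
\[
\Delta(e_B,e_{B'})<\Lambda\omega_B+\Lambda\omega_{B'}\le|\Delta(e_B,e_{B'})|,
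\]
so $\Delta(e_B,e_{B'})<0$.
Since $B$ is steady for $e_{B'}$, also $\Delta(\bar e_B,e_{B'})<0$.
Since $B'$ is steady for $\bar e_B$, we obtain
\begin{equation}\label{eq:negative}
\Delta(\bar e_B,\bar e_{B'})<0.
\end{equation}

Consider the quadruples $(i,i',j,j')$ for which $B_{ij},B_{i'j'},B_{ij'},B_{i'j}$ are all critical.
If each side has at most $k'=O(k)$ parts, two applications of the Cauchy--Schwarz inequality show that there are at least $|\mathcal C|^4/k'^4$ such quadruples.
For each of them,
\[
\Delta(\bar e_{B_{ij}},\bar e_{B_{i'j'}})=-\Delta(\bar e_{B_{ij'}},\bar e_{B_{i'j}}).
\]
By \eqref{eq:negative}, one of the pairs $(B_{ij},B_{i'j'})$ and $(B_{ij'},B_{i'j})$ is not good.
Either pair determines the quadruple, so $|\mathcal C|^4/k'^4\le8\Xi|\mathcal C|$.
Therefore $|\mathcal C|\le2(k'^4\Xi)^{1/3}=O(\Lambda L^dk^{2-\delta})$.
\end{proof}

\section{Shared plans and a compressed formulation}\label{sec:lp}

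We apply Theorem~\ref{thm:sparse} to $X\times Y$, then to each child, and so on for $m$ generations.
The blocks of the last generation are the \emph{leaves}.
They partition $X\times Y$, there are $(O(k))^{2m}$ of them, and each has at most $N:=\lceil n/k^m\rceil$ rows and at most $N$ columns.

\subsection{Grouping the leaves}

We first construct a hierarchical version of the codes of \cite{KS}.

\begin{lemma}\label{lem:groups}
There are an integer $t=O(mD+k)$ and an indexed family of $t^{m+1}$ sets of leaves, called \emph{groups}, such that:
\begin{enumerate}[label=(\roman*)]
\item each leaf belongs to exactly $t$ groups;
\item for all admissible potentials, each critical leaf is the only critical leaf in at least $t/2$ of its groups.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a prime $t=O(mD+k)$ that is at least $2mD$ and at least the number of parts in any of our partitions.
Label the children of each block by distinct elements of $\mathbb F_t^2$.
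A leaf is then described by a sequence of labels $(i_1,j_1),\dots,(i_m,j_m)$.
For each $z\in\mathbb F_t$, we put it in the group with index
\[
(z,\ i_1+zj_1,\ \dots,\ i_m+zj_m)\in\mathbb F_t^{m+1}.
\]
This gives (i).
Suppose that a critical leaf $B$ shares its $z$-th group with another critical leaf $B'$.
Their last common ancestor has two distinct children containing $B$ and $B'$.
Both are critical, and their labels satisfy $i+zj=i'+zj'$.
For two distinct labels this equation has at most one solution $z$.
The $m$ proper ancestors of $B$ have at most $mD$ critical children in total, so at most $mD\le t/2$ values of $z$ are affected.
\end{proof}

\subsection{The compressed problem}

On each leaf we write the cost as
\begin{equation}\label{eq:normal}
c(x,y)=a_B(x)+b_B(y)+\tau_B\kappa_B(x,y),\qquad 0\le\kappa_B\le1,\qquad 0\le10\tau_B\le\Lambda\omega_B.
\end{equation}
This is always possible with $\Lambda=20$: pick $e_0\in B$, and take $\tau_B=2\omega_B$ and $\kappa_B=\frac12+\Delta(\cdot,e_0)/\tau_B$, or $\kappa_B=0$ if $\omega_B=0$.
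We number the rows and columns of each leaf arbitrarily.
After padding with zeros, matrices on $B$ become $N\times N$ matrices, and vectors on $X_B$ or $Y_B$ become vectors in $\R^N$.

Each leaf has variables $r^B\in\R_+^{X_B}$, $s^B\in\R_+^{Y_B}$, and $M_B,\gamma_B\ge0$.
Each group $G$ has a variable $M_G$ and a single plan $\pi^G\in\R_+^{N\times N}$.
The constraints are
\begin{gather}
r(x)=\sum_{B:\,x\in X_B}r^B(x),\qquad s(y)=\sum_{B:\,y\in Y_B}s^B(y),\qquad\|r^B\|_1=\|s^B\|_1=M_B,\label{eq:c1}\\
\Pone\pi^G=\sum_{B\in G}\tau_Br^B,\qquad\Ptwo\pi^G=\sum_{B\in G}\tau_Bs^B,\qquad M_G=\sum_{B\in G}\tau_BM_B,\label{eq:c2}\\
\gamma_B\ge\pair{\kappa_B}{\pi^G}-3\theta_{G,B}\qquad(B\in G),\label{eq:c3}
\end{gather}
where $\theta_{G,B}:=M_G-\tau_BM_B$ is the mass that the other leaves contribute to $\pi^G$.
The objective is
\[
J:=\sum_BJ_B,\qquad J_B:=\pair{a_B}{r^B}+\pair{b_B}{s^B}+\gamma_B.
\]

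\begin{theorem}[Exactness and recovery]\label{thm:exact}
The system \eqref{eq:c1}--\eqref{eq:c3} with objective $J$ is a formulation of $c$.
Moreover, consider any minimizer for given marginals $(r,s)$.
Each leaf with $\tau_BM_B>0$ belongs to a group $G$ with $\theta_{G,B}=0$.
An optimal plan is obtained by placing $\pi^G/\tau_B$ on each such leaf, and any plan between $r^B$ and $s^B$ on each remaining leaf.
\end{theorem}

\begin{proof}
Let $\pi$ be a plan, and let $\pi^B$ be its restriction to $B$.
Take for $r^B,s^B$ the marginals of $\pi^B$, and set
\begin{equation}\label{eq:canonical}
\gamma_B=\tau_B\pair{\kappa_B}{\pi^B},\qquad\pi^G=\sum_{B\in G}\tau_B\pi^B.
\end{equation}
Since $\kappa_B\le1$, we have $\pair{\kappa_B}{\pi^G}\le\gamma_B+\theta_{G,B}$.
So this point is feasible, and $J=\pair c\pi$.

Conversely, consider any feasible point.
By \eqref{eq:c1} we have $\|r\|_1=\|s\|_1$, so there are admissible potentials with $\OT_c(r,s)=\pair fr+\pair gs$.
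Set
\[
E_B:=J_B-\pair f{r^B}-\pair g{s^B},\qquad\text{so that}\qquad J-\OT_c(r,s)=\sum_BE_B.
\]

\emph{Leaves that are not critical.}
On such a leaf,
$a_B(x)+b_B(y)-f(x)-g(y)\ge\Lambda\omega_B-\tau_B\ge9\tau_B$.
Integrating against any plan between $r^B$ and $s^B$, and using $\gamma_B\ge0$, we get
\begin{equation}\label{eq:gain}
E_B\ge9\tau_BM_B.
\end{equation}

\emph{An estimate for all leaves.}
Let $B\in G$ and $\theta=\theta_{G,B}$.
Define
\[
p_i=\frac{\tau_Br_i^B}{(\Pone\pi^G)_i},\qquad q_j=\frac{\tau_Bs^B_j}{(\Ptwo\pi^G)_j},\qquad\tilde\pi_{ij}=p_iq_j\pi^G_{ij},
\]
with $0/0=0$.
Then $p_i,q_j\in[0,1]$, and the marginals of $\tilde\pi$ are at most $\tau_Br^B$ and $\tau_Bs^B$.
Since $p_iq_j\ge p_i+q_j-1$, its mass is at least $2\tau_BM_B-M_G=\tau_BM_B-\theta$.
Adding a plan of mass at most $\theta$ between the missing marginals, we obtain a plan $\hat\pi$ on $B$ with marginals $\tau_Br^B$ and $\tau_Bs^B$.
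By \eqref{eq:c3},
\[
\pair{\kappa_B}{\hat\pi}\le\pair{\kappa_B}{\pi^G}+\theta\le\gamma_B+4\theta.
\]
If $\tau_B>0$, then $\hat\pi/\tau_B$ is a plan between $r^B$ and $s^B$ of cost at most $J_B+4\theta$.
If $\tau_B=0$, every plan between them has cost at most $J_B$.
In both cases admissibility yields
\begin{equation}\label{eq:loss}
E_B\ge-4\theta_{G,B}.
\end{equation}

\emph{Summation.}
For a critical leaf $B$, let $\mathcal G_B$ be the set of groups in which it is the only critical leaf.
These sets are pairwise disjoint, and $|\mathcal G_B|\ge t/2$.
We average \eqref{eq:loss} over $\mathcal G_B$ and recall that each leaf lies in $t$ groups:
\[
\sum_{B\text{ critical}}E_B\ \ge\ -\frac8t\sum_{B\text{ critical}}\ \sum_{G\in\mathcal G_B}\ \sum_{B'\in G\setminus\{B\}}\tau_{B'}M_{B'}\ \ge\ -8\sum_{B'\text{ not critical}}\tau_{B'}M_{B'}.
\]
Together with \eqref{eq:gain}, this gives
\[
J-\OT_c(r,s)\ \ge\sum_{B\text{ not critical}}\tau_BM_B\ \ge\ 0,
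\]
and proves the first statement.

At a minimizer the last sum vanishes.
Hence a leaf with $\tau_BM_B>0$ is critical, and $\theta_{G,B}=0$ for $G\in\mathcal G_B$.
For any group containing $B$ with $\theta_{G,B}=0$, constraints \eqref{eq:c2} and \eqref{eq:c3} show that $\pi^G/\tau_B$ has marginals $r^B,s^B$ and cost at most $J_B$.
On a leaf with $\tau_BM_B=0$, every plan between $r^B$ and $s^B$ has cost at most $J_B$.
The assembled plan therefore has cost at most $J=\OT_c(r,s)$.
\end{proof}

\subsection{Sparse constraints for polynomial costs}

Each inequality \eqref{eq:c3} has about $N^2$ coefficients.
For polynomial costs we replace these inequalities by a sparse system, using binary expansions and McCormick's linearization of products \cite{McCormick}.

\begin{lemma}\label{lem:bits}
In case (ii) of Proposition~\ref{prop:tame}, there are $\Lambda,W\le L^{O(1)}$ and weights $\lambda_1,\dots,\lambda_W\ge0$ of sum at most $1$ such that, on every leaf, \eqref{eq:normal} holds with
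\[
\kappa_B(x,y)=\sum_{h\in[W]}\lambda_hu^B_h(x)v_h^B(y),\qquad u_h^B(x),\,v^B_h(y)\in\{0,1\}.
\]
\end{lemma}

\begin{proof}
If $\omega_B=0$, take $\tau_B=0$ and $u_h^B=v_h^B=0$.
Otherwise fix $e_0\in B$, and let $A$ be the matrix $\Delta(\cdot,e_0)$ on $B$.
Its entries are integers bounded by $\omega_B\le2^{L+2}$, and its rank is at most $\varrho:=\binom{L+d}d$.
Among the square submatrices of order $\operatorname{rank}A$, choose one whose determinant has the largest absolute value $\Theta$.
Then $1\le\Theta\le(\varrho\,\omega_B)^\varrho$.
Let $V_i$ be the rows of $A$ that it uses.
By Cramer's rule and maximality,
\[
A(x,y)=\Theta^{-1}\sum_iU_i(x)V_i(y)\qquad\text{with integers }|U_i(x)|\le\Theta.
\]
Choose powers of two $2^a\in(2\Theta,4\Theta]$ and $2^b\in(2\omega_B,4\omega_B]$, and set
\[
\kappa_B(x,y):=\frac1\varrho\sum_i\frac{U_i(x)+\Theta}{2^a}\cdot\frac{V_i(y)+\omega_B}{2^b},\qquad\tau_B:=\frac{\varrho\,2^{a+b}}\Theta\le16\varrho\,\omega_B.
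\]
Then $c-\tau_B\kappa_B$ is separable on $B$, so \eqref{eq:normal} holds with $\Lambda=160\varrho$.
Both fractions in $\kappa_B$ lie in $[0,1)$ and have at most $T=O(\varrho(L+\log\varrho))$ binary digits.
Expanding them, and padding with zero terms, gives the claim with the weights $2^{-j-j'}/\varrho$, indexed by $(i,j,j')\in[\varrho]\times[T]^2$.
\end{proof}

For each group $G$ and each $h\in[W]$ we introduce matrices $\rho^{G,h},\sigma^{G,h},z^{G,h}\in\R_+^{N\times N}$.
With entrywise products of vectors, we impose
\begin{equation}\label{eq:c4}
\begin{gathered}
\Pone\rho^{G,h}=\sum_{B\in G}\tau_B(1-u_h^B)r^B,\qquad\Ptwo\sigma^{G,h}=\sum_{B\in G}\tau_B(1-v_h^B)s^B,\\
\pi^G\le\rho^{G,h}+\sigma^{G,h}+z^{G,h},\qquad\sum_h\lambda_h\|z^{G,h}\|_1\le\sum_{B\in G}\gamma_B,\qquad\gamma_B\le\tau_BM_B.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:sparse}
In the setting of Lemma~\ref{lem:bits}, Theorem~\ref{thm:exact} holds with \eqref{eq:c4} in place of \eqref{eq:c3}.
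\end{lemma}

\begin{proof}
It suffices to show that the points \eqref{eq:canonical} extend to solutions of \eqref{eq:c4}, and that \eqref{eq:c4} implies \eqref{eq:c3}.
For the first claim, define $\rho^{G,h}$, $\sigma^{G,h}$, and $z^{G,h}$ by summing over $B\in G$ the matrices $\tau_B\pi^B$, weighted entrywise by $1-u_h^B(x)$, $1-v_h^B(y)$, and $u_h^B(x)v_h^B(y)$, respectively.
All constraints then hold, since $1\le(1-u)+(1-v)+uv$ for $u,v\in\{0,1\}$.

For the second claim, fix $B\in G$.
Sum the entrywise inequality in \eqref{eq:c4} over the rows where $u_h^B=1$ and the columns where $v_h^B=1$.
On those rows, only the other leaves contribute to $\Pone\rho^{G,h}$, so $\rho^{G,h}$ has mass at most $\theta_{G,B}$ there.
The same holds for $\sigma^{G,h}$ on those columns.
Multiplying by $\lambda_h$ and summing over $h$, we get
\[
\pair{\kappa_B}{\pi^G}\le2\theta_{G,B}+\sum_{B'\in G}\gamma_{B'}\le3\theta_{G,B}+\gamma_B.\qedhere
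\]
\end{proof}

\subsection{Size of the formulation}

\begin{theorem}[Subquadratic formulations]\label{thm:main}
Fix $d\ge1$ and $\eta>0$, and let $\alpha=2-1/(3d+1)$.
\begin{enumerate}[label=(\roman*)]
\item Let $c\colon\R^d\times\R^d\to\R$ be a fixed continuous function, semialgebraic over $\mathbb Q$. On any two $L$-bit clouds of at most $n$ points, $c$ has a formulation of order $L^{O(1)}n^{\alpha+\eta}$.
\item Let $X,Y\subset\R^d$ have at most $n$ points, and let $c$ be a polynomial of degree at most $L$ whose values on $X\times Y$ are integers in $[-2^L,2^L]$. Then $c$ has a formulation of size $L^{O(1)}n^{\alpha+\eta}$, with constants depending only on $d$ and $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:tame}, we can use Theorem~\ref{thm:exact} in case (i) and Lemma~\ref{lem:sparse} in case (ii).
Choose
\[
m=\lceil2/\eta\rceil,\qquad k=\big\lceil n^{1/((1+\delta)m)}\big\rceil,\qquad K=k^m.
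\]
Then $n^{1/(1+\delta)}\le K\le2^mn^{1/(1+\delta)}$ and $N=O(n^{\delta/(1+\delta)})$.
There are $O(K^2)$ leaves.
Since $t\le L^{O(1)}k^{2-\delta}$, there are at most $L^{O(1)}k^2K^{2-\delta}$ groups.

In case (i), a leaf accounts for $O(N+t)$ variables and constraints, and a group for $O(N^2)$.
In case (ii), a leaf contributes $O(WtN)$ to the size, and a group $O(WN^2)$.
In both cases the total is at most
\[
L^{O(1)}k^2\big(K^2N+K^{2-\delta}N^2\big)\le L^{O(1)}n^{\eta}\,n^{(2+\delta)/(1+\delta)},
\]
and $(2+\delta)/(1+\delta)=\alpha$.
\end{proof}

\begin{remark}[Dual form]
Potentials are admissible if and only if $J-\pair fr-\pair gs$ is nonnegative on the feasible cone of a formulation.
By Farkas' lemma, the polyhedron $\{(f,g):f(x)+g(y)\le c(x,y)\}$, which has $|X||Y|$ facets, is therefore a projection of a polyhedron with $L^{O(1)}n^{\alpha+\eta}$ facets.
\end{remark}

\section{UOT Induced by Radial Costs}

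We now consider costs of the form $c(x,y)=H(\|x-y\|^2)$.
Besides the powers $H(\xi)=\xi^{p/2}$, we treat the Hellinger--Kantorovich cost \cite{LMS} with range $\sqrt T$:
\begin{equation}\label{eq:hk}
H(\xi)=-2\log\cos\Big(\frac\pi2\sqrt{\xi/T}\Big)\quad\text{if }\xi<T,\qquad H(\xi)=+\infty\quad\text{otherwise}.
\end{equation}

\begin{lemma}\label{lem:piecewise}
Let $X,Y$ be $L$-bit clouds.
Suppose that their squared distances are covered by at most $L$ disjoint intervals of integers.
Suppose also that on each interval $H$ is either $+\infty$ or a positive multiple of a polynomial of degree at most $L$ with integer coefficients in $[-2^L,2^L]$.
Then $c$ has a formulation of size $L^{O(1)}n^{\alpha+\eta}$.
\end{lemma}

\begin{proof}
We call a block \emph{mixed} if its squared distances meet two of the intervals.
A mixed block is cut by one of at most $L$ sets $\{\|x-y\|^2>\theta\}$ with $\theta\in\frac12+\Z$.
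Let $m=\lceil4/\eta\rceil$ and $k=\lceil n^{1/m}\rceil$.
Starting from $X\times Y$, we split every mixed block by Lemma~\ref{lem:split}, so that it has $O(Lk^{2-1/d})$ mixed children.

A block of generation $j$ has sides at most $k^{m-j}$, so the process ends by generation $m$.
Generation $j$ has at most $L^{O(1)}k^{2+j(2-1/d)}$ blocks.
We discard the unmixed blocks of infinite cost, and apply Theorem~\ref{thm:main}(ii), with $\eta/2$ and $O(L^2)$ in place of $\eta$ and $L$, to the other unmixed blocks.
Since $2-1/d\le\alpha$, Lemma~\ref{lem:union} gives size at most
\[
L^{O(1)}\sum_{j=0}^mk^{2+j(2-1/d)}k^{(m-j)(\alpha+\eta/2)}\le L^{O(1)}k^2k^{m(\alpha+\eta/2)}\le L^{O(1)}n^{\alpha+\eta}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:radial}
Let $X,Y$ be $L$-bit clouds.
Let $c$ be either $\|x-y\|^p$ for a fixed real $p>0$, or the cost \eqref{eq:hk} for an integer $1\le T\le4^L$.
For each $\varepsilon\in(0,\frac12)$ there is a cost $\tilde c$ with $(1-\varepsilon)c\le\tilde c\le(1+\varepsilon)c$ that has a formulation of size
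\[
\big(L+\log(1/\varepsilon)\big)^{O(1)}n^{\alpha+\eta}.
\]
For all $\mu,\nu$ and $\phi\ge0$, a plan that is optimal for the UOT problem with cost $\tilde c$ has value at most $\frac{1+\varepsilon}{1-\varepsilon}v_c$ in the problem with cost $c$.
\end{theorem}

\begin{proof}
Let $[\xi_0-h,\xi_0+h]$, with $h>0$, have integer endpoints of $O(L)$ bits.
Suppose that $H$ is holomorphic near the closed disc of radius $2h$ about $\xi_0$, and bounded there by $A$.
In the variable $(\xi-\xi_0)/h$, its $i$-th Taylor coefficient has modulus at most $A2^{-i}$.
We truncate the series at degree $q$ and round the coefficients to multiples of $A2^{-q}$.
The error on the interval is at most $(q+2)A2^{-q}$, and the result is a positive multiple of an integer polynomial with coefficients of $O(qL)$ bits.
If $H\ge2^{-O(L)}A$ on the interval, then $q=O(L+\log(1/\varepsilon))$ gives relative error $\varepsilon$.

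By Lemma~\ref{lem:piecewise}, it remains to cover the squared distances of finite cost by $O(L)$ such intervals and single points, one of which is $\xi=0$.
For $H(\xi)=\xi^{p/2}$ we use the intervals $[2^j,2^{j+1}]$.
For \eqref{eq:hk}, the product formula for the cosine gives
\[
H(\xi)=2\sum_{i\ge1}\frac{(\xi/T)^i}i\sum_{j\ge1}(2j-1)^{-2i}\qquad(|\xi|<T).
\]
The inner sums lie in $[1,\pi^2/8]$.
Hence $|H(\xi)|\le3/(1-|\xi|/T)$ on this disc, and $H\ge2/T$ on $[1,T)$.
We use the intervals $[\max\{1,T-2^{j+1}\},T-2^j]$ with $1\le2^j<T$.
Their discs lie in $\{|\xi|\le T-\frac12\}$, so we can take $A=6T$.

The last statement holds because the two UOT objectives agree within a factor $1\pm\varepsilon$ on every plan.
\end{proof}

Our compression can be combined with cost truncation.
The saving is then a power of the average number of short arcs per point.

\begin{corollary}[Truncated costs]\label{cor:trunc}
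Let $X=Y$ be an $L$-bit cloud of $n$ points, let $R>0$, and let $\beta=\alpha+\eta\le2$.
If $c=\|x-y\|^p$ for a fixed rational $p>0$, then $c^{(R)}$ has a formulation of order
\[
L^{O(1)}\,n\,\big(|\ER|/n\big)^{\beta-1}.
\]
For the costs of Theorem~\ref{thm:radial}, the same bound holds for the size, with relative error $\varepsilon$ and with $L+\log(1/\varepsilon)$ in place of $L$.
\end{corollary}

\begin{proof}
As in \cite{PW,ARSS}, the constant cost $R$ has a formulation of size $O(n)$, with constraint $\|r\|_1=\|s\|_1$ and objective $R\|r\|_1$.
By Lemma~\ref{lem:union}, it suffices to cover $\ER$ by blocks and to formulate $c$ on each of them.

Let $\ell$ be the largest length of an arc in $\ER$.
If $\ell=0$, we use the $n$ diagonal arcs.
Otherwise we tile $\R^d$ by cubes $Q$ of diameter $\ell$, and set $n_Q=|X\cap Q|$.
The cost is nondecreasing in the distance, so $\sum_Qn_Q^2\le|\ER|$.
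Each cube is joined by arcs of $\ER$ to $O(1)$ cubes, and we apply Theorem~\ref{thm:main}(i) or Theorem~\ref{thm:radial} to each such pair of cubes.
Up to the factor polynomial in $L$, or in $L+\log(1/\varepsilon)$, the total is $\sum_Qn_Q^\beta$.
By Jensen's inequality with weights $n_Q/n$, this is at most $n(\sum_Qn_Q^2/n)^{\beta-1}$.
\end{proof}

\section{The Squared Euclidean Cost in the Plane}

For $d=2$, Theorem~\ref{thm:main} gives the exponent $13/7$.
For the squared Euclidean cost we do better, by covering $X\times Y$ with blocks that behave like problems on a line.
For $\theta\in\R$, set
\[
x^\theta:=(x_1,\ x_2-\theta x_1)\quad(x\in X),\qquad y^\theta:=(y_1+\theta y_2,\ y_2)\quad(y\in Y),
\]
so that $\pair xy=\pair{x^\theta}{y^\theta}$.
A subset of $X$, or of $Y$, is \emph{rising} at $\theta$ if $(z_1^\theta-\bar z_1^\theta)(z_2^\theta-\bar z_2^\theta)\ge0$ for all its points $z,\bar z$.
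It is \emph{falling} if all these products are nonpositive.
A block is \emph{monotone} if its sides are both rising, or both falling, at some $\theta$ that is a ratio of $O(L)$-bit integers.

\begin{lemma}\label{lem:cover}
If $X,Y\subset\Z^2$ are $L$-bit clouds, then $X\times Y$ is covered by monotone blocks with $\sum_B(|X_B|+|Y_B|)=O(n^{3/2})$.
\end{lemma}

\begin{proof}
Let $Z$ be the disjoint union of $X$ and $Y$, with $N=|Z|\ge2$.
We call the rising subsets of $X$ and the falling subsets of $Y$ \emph{early}.
We call the falling subsets of $X$ and the rising subsets of $Y$ \emph{late}.

The products in the definition are affine in $\theta$.
Let $\theta_1<\dots<\theta_T$ consist of $0$ and the roots of those that are not constant.
They are ratios of $O(L)$-bit integers, and they divide $\R$ into open intervals $I_0,\dots,I_T$.
A set that is early, or late, at one point of $I_i$ is so on the closure of $I_i$.
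The sets $X$ and $Y$ are early on $I_0$ and late on $I_T$.

By the Erd\H os--Szekeres theorem \cite{ES}, any $j$ points contain a rising or falling set of at least $\sqrt j$ points.
Removing such sets repeatedly, we find for each $i$ a partition $Z=E_i\cup F_i$ such that, on $I_i$, the set $E_i$ is a union of $O(\sqrt N)$ early sets and $F_i$ is a union of $O(\sqrt N)$ late sets.
We take $E_0=Z$ and $F_T=Z$.

Let $i$ be the first index with $|E_i|\le N/2$.
Since $|E_{i-1}|>N/2$, there is a set $E$ of $\lceil N/2\rceil$ points with $E_{i-1}\cap E_i\subseteq E\subseteq E_{i-1}\cup E_i$.
Its complement $F$ lies in $F_{i-1}\cup F_i$.
At the common endpoint $\theta_i$ of $I_{i-1}$ and $I_i$, the set $E$ thus splits into $O(\sqrt N)$ early sets, and $F$ into $O(\sqrt N)$ late sets.
Their products cover $(X\cap E)\times(Y\cap F)$ and $(X\cap F)\times(Y\cap E)$ by monotone blocks, whose sides have total cardinality $O(N^{3/2})$.
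We cover the remaining arcs by recursion on $E$ and on $F$.
Level $j$ of the recursion contributes $O(2^j(N/2^j)^{3/2})$, and these terms sum to $O(N^{3/2})$.
\end{proof}

\begin{theorem}\label{thm:plane}
On any two $L$-bit clouds of at most $n$ points in the plane, the cost $\|x-y\|^2$ has a formulation of size $O(n^{3/2}L^2\log n)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:union} and~\ref{lem:cover}, it suffices to formulate a monotone block with $N$ points in size $O(NL^2\log N)$.
Let $q\ge1$ be the denominator of $\theta$.
In the falling case, we change the sign of the second coordinates of all $x^\theta$ and $y^\theta$.
After sorting the points, we then have
\[
q\pair{x^{(i)}}{y^{(j)}}=a_ib_j+a'_ib'_j
\]
for four nondecreasing sequences of $O(L)$-bit integers.
For $i,j\ge2$, put
\[
w_{ij}=(a_i-a_{i-1})(b_j-b_{j-1})+(a'_i-a'_{i-1})(b'_j-b'_{j-1})\ge0.
\]
Up to a separable term, $c(x^{(i)},y^{(j)})$ equals $-\frac2q\sum_{2\le i'\le i,\,2\le j'\le j}w_{i'j'}$.

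Introduce the tail sums $F_i=\sum_{i'\ge i}r_{i'}$ and $G_j=\sum_{j'\ge j}s_{j'}$ through their recursions, and impose $F_1=G_1$.
A plan gives mass at most $\min\{F_i,G_j\}$ to $\{i'\ge i,\,j'\ge j\}$.
The north-west corner plan attains this bound for all $(i,j)$ at once.
Hence, up to a linear function of $(r,s)$,
\[
\OT_c(r,s)=-\frac2q\sum_{i,j\ge2}w_{ij}\min\{F_i,G_j\}.
\]
Expanding the increments in binary, we write $w$ as a nonnegative combination of $O(L^2)$ indicators of products $I\times I'$.
For a list $z$ let $\Phi(z)=\sum_{i<j}\min\{z_i,z_j\}$. Then
\[
-\sum_{i\in I,\,j\in I'}\min\{F_i,G_j\}=\Phi(F_I)+\Phi(G_{I'})-\Phi(F_I,G_{I'}).
\]
The first two terms are linear, because $F$ and $G$ are sorted.
For the third, $-\Phi(z)=\max_\sigma\sum_i(1-\sigma(i))z_i$, where $\sigma$ ranges over permutations.
Goemans \cite{Goemans} represents the convex hull of the permutations of $[N]$ as a projection of a polyhedron with $O(N\log N)$ variables and constraints, each constraint having at most four nonzero coefficients.
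By duality, $-\Phi(z)$ is the minimum of a linear objective over a homogeneous system of size $O(N\log N)$ in $z$ and auxiliary variables.
Adding these $O(L^2)$ programs concludes the proof.
\end{proof}

\section{A Limit to Compression}

We finally show that the exponent in Theorem~\ref{thm:main} cannot be replaced by $1$.
We use the Szemer\'edi--Trotter theorem \cite{ST}: a set $P$ of points and a set $Q$ of lines in the plane have
\begin{equation}\label{eq:st}
I(P,Q)=O\big((|P||Q|)^{2/3}+|P|+|Q|\big)
\end{equation}
incidences.
Our instance is the standard configuration for which this bound is attained.

\begin{theorem}\label{thm:lower}
Let $X=[N]\times[2N^2]$, $Y=[N]\times[N^2]$, $n=2N^3$, and $c(x,y)=(x_2-y_1x_1-y_2)^2$.
Every formulation of $c$, or of $c^{(R)}$ with $R\ge1$, has $\Omega(n^{10/9}/\log^4n)$ inequalities.
The same bound holds for $\|x-y\|^2$ on two suitable $O(\log n)$-bit clouds of at most $n$ points in $\Z^4$.
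\end{theorem}

\begin{proof}
We view $y\in Y$ as the line $x_2=y_1x_1+y_2$.
Each line contains exactly $N$ points of $X$, and each point lies on at most $N$ lines.
The cost is $0$ on the $N^4$ incidences and at least $1$ on the other arcs.
Let $N$ be large, put $\ell=\log^2N$, and suppose that a formulation has at most $N^{10/3}/\ell^2$ inequalities $h_i\ge0$.

\emph{A covering property.}
For each incidence $e=(x,y)$, fix a feasible point $w_e$ of minimal objective for unit masses at $x$ and $y$.
Let $P_i\subseteq X$ and $Q_i\subseteq Y$ consist of the endpoints of the incidences $e$ with $h_i(w_e)>0$, and put $T_i=P_i\cup Q_i$, regarding $X$ and $Y$ as disjoint.

A set $A$ of points and lines is \emph{stable} if it contains no incident pair.
The potentials equal to $\frac12$ on a stable set $A$ and to $-\frac12$ elsewhere are admissible.
For them, an incidence has positive slack exactly when both its endpoints lie outside $A$.
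By Farkas' lemma, $J-\pair fr-\pair gs=\sum_i\beta_ih_i$ on the feasible cone, with $\beta_i\ge0$.
Thus $S(e)=\sum_i\beta_ih_i(w_e)$ for every incidence, and $\beta_i>0$ forces $T_i\cap A=\varnothing$.
We conclude that
\begin{equation}\label{eq:covering}
\text{if an incidence $e$ avoids a stable set $A$, then some $T_i$ contains $e$ and avoids $A$.}
\end{equation}
We construct $e$ and $A$ that violate \eqref{eq:covering}.

\emph{Choice of the incidence.}
We call $T_i$ \emph{small} if $|P_i|,|Q_i|\le N\ell$, and \emph{thin} if it is small and $|P_i|\le N^{1/3}$.
By \eqref{eq:st}, a small set contains $O((N\ell)^{4/3})$ incidences, and a thin set contains $O(N\ell)$.
The sets with fewer than $N^{2/3}\ell^2/4$ incidences cover at most a quarter of all incidences.
By Markov's inequality, there is therefore an incidence $e=(x,y)$ such that:
\begin{enumerate}[label=(\alph*)]
\item every $T_i$ containing $e$ contains at least $N^{2/3}\ell^2/4$ incidences;
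\item $e$ lies in $O(N^{2/3}\ell^{-2/3})$ small sets and in $O(N^{1/3}/\ell)$ thin sets.
\end{enumerate}
From now on we consider only the sets $T_i$ that contain $e$.
By (a) and \eqref{eq:st}, each thin one has $|Q_i|=\Omega(N^{2/3}\ell^2)$.

\emph{Choice of the stable set.}
We \emph{forbid} the line $y$, and every line that contains more than $|P_i|/\ell$ points of $P_i$ for some $T_i$ that is small but not thin.
Each such $P_i$ forbids fewer than $\lceil2\ell\rceil$ lines.
Otherwise, as two lines share at most one point, $\lceil2\ell\rceil$ of them would cover at least $2|P_i|-O(\ell^2)>|P_i|$ points of $P_i$.
By (b), only $O(N^{2/3}\ell^{1/3})$ lines are forbidden.
In particular, at least half of the lines of $Q_i$ are allowed whenever $T_i$ is thin or $|Q_i|>N\ell$.

We now make independent random choices.
We select each allowed line with probability $1/(8N)$, and for each thin $T_i$ we also select a uniformly random allowed line of $Q_i$.
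Let $A$ consist of the selected lines, together with all points other than $x$ that lie on none of them.
Then $A$ is stable, avoids $e$, and meets every thin set.
If $|Q_i|>N\ell$, then $A$ misses $T_i$ with probability at most $\exp(-\ell/16)$.

Every remaining set has $|Q_i|\le N\ell$ and $|P_i|>N^{1/3}$.
An allowed line contains at most $|P_i|/\ell$ points of $P_i$.
This holds by construction if $T_i$ is small, and because $|P_i|>N\ell$ otherwise.
Let $Z$ count the incidences between $P_i$ and the selected lines, with multiplicity.
For a thin set $T_j$, \eqref{eq:st} gives $I(P_i,Q_j)/|Q_j|=O(|P_i|N^{-1/3})$.
Hence, by (b),
\[
\mathbb E Z\le\frac{|P_i|}8+\sum_{T_j\text{ thin}}\frac{2I(P_i,Q_j)}{|Q_j|}\le\frac{|P_i|}8+O\Big(\frac{|P_i|}\ell\Big)\le\frac{|P_i|}4.
\]
The variable $Z$ is a sum of independent terms with values in $[0,|P_i|/\ell]$.
By Chernoff's bound, $Z\ge|P_i|/2$ has probability at most $\exp(-\ell/12)$.
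Outside this event, at least two points of $P_i$ lie on no selected line, so $A$ meets $T_i$.

There are fewer than $N^4$ sets, and $N^4\exp(-\ell/16)<1$.
So for some outcome $A$ meets every $T_i$ containing $e$, contradicting \eqref{eq:covering}.

For the last statement, use the injective maps
\[
\hat x=(2x_1x_2,\ 2x_2,\ -x_1^2,\ -2x_1),\qquad\hat y=(y_1,\ y_2,\ y_1^2,\ y_1y_2).
\]
Then $c(x,y)=x_2^2+y_2^2-\pair{\hat x}{\hat y}$, so $\|\hat x-\hat y\|^2-2c(x,y)$ is separable.
A formulation of one cost thus becomes a formulation of the other by changing only the objective.
\end{proof}

\begin{remark}
The slacks used in this proof are also slacks of the stable set polytope of the point--line incidence graph.
The same argument therefore bounds the extension complexity of this bipartite stable set polytope from below by $\Omega(n^{10/9}/\log^4n)$, to be compared with the bound $\Omega(n\log n)$ in \cite{AFFHM}.
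Theorem~\ref{thm:lower} does not apply to the Euclidean or squared Euclidean cost in the plane.
We leave open whether these two costs have formulations of order $n^{1+o(1)}$ on arbitrary planar clouds.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{ACR} G. Agazzotti, A. Chambolle, and C. W. Royer. A network simplex framework for discrete unbalanced optimal transport. arXiv:2610.13847, 2026.

\bibitem{AFFHM} M. Aprile, Y. Faenza, S. Fiorini, T. Huynh, and M. Macchia. Extension complexity of stable set polytopes of bipartite graphs. In \emph{Graph-Theoretic Concepts in Computer Science (WG)}, 2017.

\bibitem{ABGV} G. Auricchio, F. Bassetti, S. Gualandi, and M. Veneroni. Computing Kantorovich--Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. In \emph{NeurIPS}, 2018.

\bibitem{ARSS} G. Auricchio, F. Rinaldi, S. Salzo, and G. Spisso. Transport less, solve faster: Exploiting sparsity in algorithm design for unbalanced optimal transport. arXiv:2611.10268, 2026.

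\bibitem{BB} S. Barone and S. Basu. Refined bounds on the number of connected components of sign conditions on a variety. \emph{Discrete Comput. Geom.} 47, 2012.

\bibitem{BGV} F. Bassetti, S. Gualandi, and M. Veneroni. On the computation of Kantorovich--Wasserstein distances between two-dimensional histograms by uncapacitated minimum cost flows. \emph{SIAM J. Optim.} 30, 2020.

\bibitem{CCCK} S. Cabello, S.-W. Cheng, O. Cheong, and C. Knauer. Geometric matching and bottleneck problems. In \emph{SoCG}, 2024.

\bibitem{CK} P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{J. ACM} 42, 1995.

\bibitem{ES} P. Erd\H os and G. Szekeres. A combinatorial problem in geometry. \emph{Compositio Math.} 2, 1935.

\bibitem{Furedi} Z. F\"uredi. On $r$-cover-free families. \emph{J. Combin. Theory Ser. A} 73, 1996.

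\bibitem{Goemans} M. X. Goemans. Smallest compact formulation for the permutahedron. \emph{Math. Program.} 153, 2015.

\bibitem{Guth} L. Guth. A restriction estimate using polynomial partitioning. \emph{J. Amer. Math. Soc.} 29, 2016.

\bibitem{GK} L. Guth and N. H. Katz. On the Erd\H os distinct distances problem in the plane. \emph{Ann. of Math.} 181, 2015.

\bibitem{JP} P. M. Jacobs and J. M. Phillips. Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122, 2026.

\bibitem{KS} W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory} 10, 1964.

\bibitem{Keck} J.-B. Keck. deblais: A network simplex for exact optimal transport in linear memory. arXiv:2612.10976, 2026.

\bibitem{KSZ} M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. \emph{Trans. Amer. Math. Soc.} 375, 2022.

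\bibitem{LMS} M. Liero, A. Mielke, and G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211, 2018.

\bibitem{LO} H. Ling and K. Okada. An efficient Earth Mover's Distance algorithm for robust histogram comparison. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 29, 2007.

\bibitem{McCormick} G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. \emph{Math. Program.} 10, 1976.

\bibitem{PW} O. Pele and M. Werman. Fast and robust Earth Mover's Distances. In \emph{ICCV}, 2009.

\bibitem{Schmitzer} B. Schmitzer. A sparse multiscale algorithm for dense optimal transport. \emph{J. Math. Imaging Vision} 56, 2016.

\bibitem{ST} E. Szemer\'edi and W. T. Trotter. Extremal problems in discrete geometry. \emph{Combinatorica} 3, 1983.

\bibitem{TY} J. Tidor and H.-H. H. Yu. Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Tur\'an, and Zarankiewicz results. arXiv:2407.20221, 2024.

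\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.

\bibitem{Yannakakis} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.

\end{thebibliography}

\end{document}
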